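# Finite-time spin-up and the choice of norm in safety filters for constrained attitude maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-function safety filters keep the attitude of a rigid body inside a union of cells on $SO(3)$ for as long as the closed-loop solution exists. We ask whether the filter itself can drive the angular velocity to infinity in finite time, and find that this depends on the norm in its quadratic program. The torque is unconstrained, and the nominal input grows at most linearly in the velocity. Let $J$ be the inertia matrix and $W$ the weight on the torque correction. If $I,J^{-1},W$ are linearly dependent, a modification of the filter of Tan and Dimarogonas has safe solutions for all time, for every cell barrier with a regular zero level. For every other $W$, we construct a finite ring of closely spaced cells on which, whatever the gains and the nominal input, an open set of safe initial states escapes in finite time. For fully actuated mechanical systems with at least three degrees of freedom and smooth compact safe sets, the corresponding criterion is that the cost metric be conformal to a Killing tensor.

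## I. Introduction

A common way to enforce orientation constraints is to pass a tracking controller through a safety filter. The filter returns the input closest to the nominal one among those satisfying a control barrier function inequality [1], [2]. An orientation constraint does not bound the angular velocity. The certified set of states is therefore not compact, and its invariance does not imply that solutions exist for all time.

Two ways in which a filtered solution can diverge have been studied. In the first, the input coefficient of the constraint vanishes and the control becomes unbounded; rectified barrier functions were introduced to avoid this [3]. In the second, the dynamics left free by an active constraint are unstable. Examples and sufficient conditions for boundedness appear in [4], [5], and linear systems are treated in [6]. Related effects are known for equality constraints. Pointwise torque minimization can destabilize a redundant manipulator [7], [8], and the dynamics under a virtual holonomic constraint are generally not Lagrangian [9], [10].

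Tan and Dimarogonas [11] built a smooth barrier over overlapping cells on $SO(3)$ and truncated it so that the quadratic program is always feasible. The method was generalized in [12], where invariance is understood on the maximal interval of existence. Neither work shows that this interval is infinite for the attitude problem. Both measure the correction in the Euclidean torque norm, which looks like a matter of convenience.

This paper determines exactly which norms are compatible with global existence on all regular cell barriers. The Euclidean torque norm is one of them, because a free rigid body conserves the length of its angular momentum. For a body with three distinct principal moments, the Euclidean norm of the angular acceleration is not. For each bad norm we construct one ring of cells that defeats all gains and all nominal inputs of at most linear growth. The constraint never degenerates along the escaping solutions. To our knowledge, no such classification was known.

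There are two further results. 1) The truncation in [11] causes finite escape under every norm; applying it after the first differentiation removes this defect. 2) The classification extends to fully actuated mechanical systems with at least three degrees of freedom, and to those with two on a simply connected configuration space. In particular, the Euclidean torque norm fails for the planar two-link arm.

## II. Preliminaries and problem formulation

Throughout, $\alpha,\beta:\mathbb R\to\mathbb R$ are strictly increasing $C^2$ functions that vanish at $0$. The truncation $\chi$ is a $C^2$ function with $\chi(0)=0$, $\chi'>0$ on $(-\infty,1)$ and $\chi=1$ on $[1,\infty)$.

The attitude dynamics are
$$\dot R=R[\omega]_\times,\qquad J\dot\omega+\omega\times J\omega=u,\qquad u\in\mathbb R^3. \tag{1}$$
The angular distance $\mathrm d$ comes from a bi-invariant metric and satisfies $\|R-R'\|_F^2=8\sin^2(\mathrm d(R,R')/2)$. A *cell* is an open ball of radius $\theta\in(0,\pi/2)$. The *cell barrier* of [11], with centers $R_1,\dots,R_N$ and margin $\delta>0$, is
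$$h(R)=\sum_{i=1}^N s\Big(1-\frac{\|R-R_i\|_F^2}{8\sin^2(\theta/2)}\Big)-\delta. \tag{2}$$
Here $s(x)=\rho(x)/(\rho(x)+\rho(1-x))$, with $\rho(x)=x^{-1}e^{-1/x}$ for $x>0$ and $\rho(x)=0$ otherwise.

We work with a general fully actuated system
$$\dot q=v,\qquad \nabla_t v=a \tag{3}$$
on a connected smooth manifold $Q$ of dimension $n\ge2$. The connection $\nabla$, its curvature $\mathrm{Rm}$ and the maps $\exp_q$ belong to the kinetic energy metric $g$. Input corrections are measured by a second smooth Riemannian metric $k=\langle\cdot,\cdot\rangle$, the *cost metric*. Unless stated otherwise, **the norm $|\cdot|$, orthogonality, gradients and arclength $\sigma$ refer to $k$.**

For (1), $a=J^{-1}u$ in the body frame. The torque cost $u^\top Wu$, with $W$ symmetric positive definite, corresponds to $|a|^2=a^\top JWJa$.

A *barrier* is a smooth function $h:Q\to\mathbb R$ such that $\{h\ge0\}$ is compact and $dh\neq0$ on $\{h=0\}$. We fix $\xi>0$ such that $[0,\xi]$ contains no critical value of $h$. Along (3),
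$$\dot h=dh(v),\qquad \ddot h=\nabla^2h(v,v)+dh(a).$$
A *nominal input* $a_0(t,q,v)$ is continuous, locally Lipschitz in the state, and satisfies $|a_0|\le c_0(1+|v|)$ on $\{h\ge0\}$ for some constant $c_0$. Gravity and viscous friction can be absorbed into $a$ and $a_0$.

A *shape* is a $C^1$ function $\Phi(\ell,p)$ such that $\Phi>0$ and $\partial_p\Phi>0$ at some points with arbitrarily small $\ell>0$. The *filter* is
$$\min_a\ |a-a_0|^2\quad\text{s.t.}\quad \tfrac{d}{dt}\Phi(h,\dot h)+\beta(\Phi(h,\dot h))\ge0, \tag{4}$$
and its set of safe states is $\mathcal C=\{h\ge0,\ \Phi(h,\dot h)\ge0\}$. The usual high-order construction $\Phi=p+\alpha(\ell)$ [2] is a shape, and so is the rectified barrier [3, Eq. (10)]. The filter of [11] has $W=I$ and
$$\Phi(h,\dot h)=b_1:=\dot b+\alpha(b),\qquad b=\chi(h/\xi). \tag{5}$$
Multiplying $k$ by a positive function of $q$ does not change the filter.

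### A. Problem formulation

The filter is *complete* if every closed-loop solution starting in $\mathcal C$ exists and stays in $\mathcal C$ for all $t\ge0$.

**Problem 1 (global existence).** Find a shape and a class of cost metrics for which the filter is complete for every barrier and every nominal input.

**Problem 2 (choice of norm).** Decide whether any other cost metric has this property, even if the shape, the gains and the nominal input may be tuned to the barrier.

Section III treats Problem 1, and Section IV answers Problem 2 in the negative.

## III. Safety filter design with global solutions

### A. Escape caused by the truncation

We first check that (5) does not solve Problem 1.

**Proposition 1.** *Let $h$ be a barrier that has a zero, and use (5). There are $t_1>0$ and a nonempty open set of initial states in $\mathcal C$ from which no motion satisfies the constraint in (4) on all of $[0,t_1]$.*

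*Proof.* Put $M=\alpha(1)+2$ and $t_1=1/\beta(M)$. The maximum of $h$ is a critical value and so exceeds $\xi$. Hence $b$ takes every value in $(0,1)$, with $db\ne0$ there. The open set
$$\max(0,1-t_1)<b<1,\qquad b_1>M$$
is therefore nonempty. Start in it. Since $\dot b_1\ge-\beta(M)$ whenever $b_1\le M$, we have $b_1\ge M-1$ up to time $t_1$. Then $\dot b=b_1-\alpha(b)\ge1$, so $b(t_1)>1$. This contradicts $\chi\le1$. ∎

This is consistent with invariance on the maximal interval [12]. It is the analogue, for the truncated barrier, of the escape in [3, Example 1].

### B. Neutral cost metrics

Write $D_v(x,y)=(\nabla_vk)(x,y)$, and define the *gain*
$$F(v)=\frac{D_v(v,v)}{2|v|^2},\qquad v\ne0.$$
It is odd and homogeneous of degree one, so its integral along an oriented curve does not depend on the parametrization. Along (3),
$$\frac{d}{dt}\ln|v|=F(v)+\frac{\langle a,v\rangle}{|v|^2}. \tag{6}$$
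Call $k$ *neutral* if $F=d\varphi$ for a smooth function $\varphi$ on $Q$. Equivalently, $e^{-2\varphi}|v|^2$ is conserved by free motion, that is, $e^{-2\varphi}k$ is a Killing tensor of $g$. The classical example is $k=g$, the metric of Gauss's principle of least constraint.

**Proposition 2.** *For (1), the cost metric is neutral if and only if $I,J^{-1},W$ are linearly dependent.*

*Proof.* With $\Pi=J\omega$, Euler's equation gives
$$F(\omega)=\frac{\Pi^\top W(\Pi\times J^{-1}\Pi)}{\Pi^\top W\Pi}. \tag{7}$$
This does not depend on $R$, and every smooth $\varphi$ on $SO(3)$ has a critical point. Neutrality therefore means $F\equiv0$. If $J$ is a multiple of $I$, both conditions in the statement hold.

Otherwise use principal axes, so that $J^{-1}=\operatorname{diag}(d_1,d_2,d_3)$, and put $\gamma=(1,1,1)\times(d_1,d_2,d_3)$. At most one $\gamma_i$ is zero. The numerator of (7) is
$$\sum_{i,j}\gamma_iW_{ij}\,\Pi_j\,\frac{\Pi_1\Pi_2\Pi_3}{\Pi_i}.$$
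The six terms with $i\ne j$ involve distinct monomials, none equal to $\Pi_1\Pi_2\Pi_3$. Since $W$ is symmetric, they vanish exactly when $W$ is diagonal. The remaining condition $\sum_i\gamma_iW_{ii}=0$ then says that $W\in\operatorname{span}\{I,J^{-1}\}$. ∎

### C. Truncation after differentiation

Put $\eta=\alpha(\xi)$ and use the shape
$$\Phi(h,\dot h)=\chi(h_1/\eta),\qquad h_1=\dot h+\alpha(h). \tag{8}$$
Then $\mathcal C=\{h\ge0,\ h_1\ge0\}$. This combines the truncation of [11] with the idea in [3] of releasing the constraint when $h_1$ is large.

**Theorem 1.** *If $k$ is neutral, the filter with shape (8) is locally Lipschitz near $\mathcal C$ and complete, for every barrier and every nominal input.*

*Proof.* Rescale $k$ so that $F=0$. Work over a neighborhood of $\{h\ge0\}$ in which every critical point of $h$ has $h>\xi$.

The coefficient of $a$ in (4) is $\eta^{-1}\chi'(h_1/\eta)\,dh$. At a critical point, $h_1=\alpha(h)>\eta$. The coefficient thus vanishes exactly where $h_1\ge\eta$. There the left side of the constraint equals $\beta(1)>0$, so $a=a_0$ nearby. Where $h_1<\eta$, the minimizer is $a=a_0+\mu\operatorname{grad}h$, with
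$$\mu\,|\operatorname{grad}h|^2=\max\Big\{0,\ -\nabla^2h(v,v)-dh(a_0)-\alpha'(h)\dot h-\frac{\eta\,\beta(\Phi)}{\chi'(h_1/\eta)}\Big\}. \tag{9}$$
Set $\mu=0$ elsewhere. The feedback is locally Lipschitz. The inequality $\dot\Phi\ge-\beta(\Phi)$ preserves $h_1\ge0$, which in turn preserves $h\ge0$.

It remains to bound the speed. We have
$$\tfrac12\tfrac d{dt}|v|^2=\langle a_0,v\rangle+\mu\dot h.$$
Suppose $\mu\dot h>0$ at a state of $\mathcal C$. Then $h_1<\eta$, so $0<\dot h<\eta$ and $0\le h<\xi$. On this region $|\operatorname{grad}h|$ is bounded below. The last two terms in (9) are nonpositive, so $\mu\dot h\le C(1+|v|^2)$. Hence $1+|v|^2$ grows at most exponentially. Since $q$ stays in a compact set, the solution is global. ∎

**Remark 1.** Theorem 1 gives existence and safety for all time. It does not assert bounded speed or convergence to a reference.

## IV. Spin-up construction for the remaining norms

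We say that a barrier *spins up* if, for every shape, every $\beta$ and every nominal input, there is a nonempty open set of initial states whose closed-loop solutions have the following properties:

1. They stay in the interior of $\mathcal C$, with the coefficient of $a$ in (4) bounded away from zero.
2. They end at a finite time $t^*$, and $(t^*-t)|v(t)|$ stays between two positive constants.

In this section $k$ is rescaled to have the same volume density as $g$. This density is parallel, so
$$\operatorname{tr}_kD_v=0\quad\text{for all }v. \tag{10}$$

### A. Spin-up orbits

Let $\Sigma$ be a compact regular level set of $h$. Near $\Sigma$, put
$$\nu=\frac{\operatorname{grad}h}{|\operatorname{grad}h|},\qquad \mathrm{II}=-\frac{\nabla^2h}{|\operatorname{grad}h|}.$$
For vector fields tangent to $\Sigma$, $\mathrm{II}(X,Y)=\langle\nabla_XY,\nu\rangle$. Define a vector field $Z$ on the unit tangent bundle $S\Sigma$ by
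$$q'=w,\qquad \nabla_\sigma w=-F(w)w+\mathrm{II}(w,w)\nu. \tag{11}$$
Its orbits are the geodesics of the induced connection of [10], parametrized by arclength. A *spin-up orbit* is a periodic orbit of $Z$ such that:

- (a) $\mathrm{II}(w,w)>0$ along it;
- (b) $\oint F(w)\,d\sigma>0$;
- (c) all eigenvalues of its linearized return map have modulus less than one.

Condition (a) keeps the filter active, (b) increases the speed on each lap, and (c) keeps nearby motions close. By the implicit function theorem for the return map, spin-up orbits persist under $C^\infty$-small perturbations of $\Sigma$.

**Proposition 3.** *If the zero set of a barrier carries a spin-up orbit, then the barrier spins up.*

*Proof.* By persistence and the definition of a shape, we can fix $\ell>0$ and $p$ such that $\Phi(\ell,p)>0$, $\partial_p\Phi(\ell,p)>0$, and the regular level set $\Sigma=\{h=\ell\}$ carries a spin-up orbit $\Gamma$. For $(h,\dot h)$ near $(\ell,p)$, the state is interior to $\mathcal C$. The constraint there reads $\ddot h\ge-\phi(h,\dot h)$, with $\phi$ continuous and bounded.

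Let $3\lambda>0$ be the mean of $F$ on $\Gamma$. Choose a smooth function $\psi$ on $S\Sigma$ with $F+Z\psi=3\lambda$ on $\Gamma$. Choose an open neighborhood $V$ of $\Gamma$ on which $F+Z\psi\ge2\lambda$ and $\mathrm{II}(w,w)$ has a positive lower bound.

By (c), $\Gamma$ has a strict local Lyapunov function [13]. Its sublevel sets give an open neighborhood $V_0$ of $\Gamma$, a compact set $V_1\subset V$ and $\varepsilon_0>0$ with the following property: a curve $z$ that starts in $V_0$ and satisfies $\|z'-Z(z)\|\le\varepsilon_0$ stays in $V_1$.

In the unit tangent bundle of $Q$, the set $S\Sigma$ is the regular level set $\{h=\ell,\ dh(w)=0\}$. Let $\pi$ be a smooth retraction of a neighborhood onto it. Write $w=v/|v|$ and $z=\pi(q,w)$, and consider the region
$$\mathcal U:\qquad |h-\ell|<\varepsilon,\quad|\dot h-p|<\varepsilon,\quad|v|>1/\varepsilon,\quad z\in V.$$
Here $dh(w)=\dot h/|v|=O(\varepsilon)$, so $(q,w)$ is within $O(\varepsilon)$ of $z$.

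For small $\varepsilon$, the input $a_0$ would make $\ddot h/|v|^2$ less than a negative constant in $\mathcal U$. The constraint is therefore active, and
$$\ddot h=-\phi,\qquad a/|v|^2=\mathrm{II}(w,w)\nu+O(\varepsilon).$$
Use arclength, $d\sigma=|v|\,dt$. By (6), $(\ln|v|)'=F(w)+O(\varepsilon)$. Since $\nabla_\sigma w=a/|v|^2-(\ln|v|)'w$, comparison with (11) gives $z'=Z(z)+O(\varepsilon)$. Fix $\varepsilon$ so small that, in $\mathcal U$,
$$\|z'-Z(z)\|\le\varepsilon_0,\qquad(\ln|v|+\psi(z))'\ge\lambda.$$
Put $C=e^{2\max|\psi|}$. While the solution is in $\mathcal U$,
$$|v(\sigma)|\ge C^{-1}|v(0)|e^{\lambda\sigma},\qquad t=\int_0^\sigma\frac{d\sigma'}{|v|}\le\frac{C}{\lambda|v(0)|}. \tag{12}$$

Take the initial states with $|h-\ell|<\varepsilon/2$, $|\dot h-p|<\varepsilon/2$, $z\in V_0$ and $|v|>v_0$. This set is open. It is nonempty, since it contains $v=rw+p\nu/|\operatorname{grad}h|$ for $(q,w)\in\Gamma$ and large $r$.

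For large $v_0$, no solution from this set can leave $\mathcal U$. Indeed, $z$ stays in $V_1$ and $|v|\ge v_0/C$. Also $h$ and $\dot h$ change by only $O(1/v_0)$, by (12) and the boundedness of $\dot h$ and $\ddot h$. Hence the lifetime $t^*$ is finite.

The derivative $(\ln|v|)'$ is bounded. If $\sigma$ stayed bounded, the solution would stay in a compact subset of $\mathcal U$ and could be continued. So $\sigma\to\infty$ and $t^*-t=\int_\sigma^\infty d\sigma'/|v|$. Estimate (12), restarted at time $t$, bounds $(t^*-t)|v(t)|$ above. The bound on $(\ln|v|)'$ bounds it below. ∎

### B. Construction of the orbit

We choose the orbit first and fit the safe set to it afterwards.

**Lemma 1.** *If $n\ge3$ and $k$ is not neutral, there is a smooth embedded closed curve $c_0$ with trivial normal bundle and $\oint_{c_0}F>0$.*

*Proof.* Suppose $\oint F=0$ on every closed piecewise regular curve. Since $F$ is odd, $\varphi(q)=\int_{q_0}^qF$ is well defined. Its partial derivatives in a chart are the smooth functions $F(\partial_i)$, so it is smooth. Differentiating along arbitrary curves gives $d\varphi=F$, a contradiction.

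Thus some closed curve, suitably oriented, has positive integral. Traverse it twice, so that it preserves orientation. Round its corners and make it embedded by general position. These two operations change the integral arbitrarily little. The normal bundle is orientable over a circle, hence trivial. ∎

The next lemma coils $c_0$ into a thin helix, by the corrugation technique of convex integration [14]. Its purpose is to exploit (10): gain along the curve is balanced by loss across it, and coiling spreads this loss over all transverse directions.

**Lemma 2.** *If $n\ge3$ and $k$ is not neutral, there is an embedded closed curve $c$ with a smooth periodic orthonormal frame $T=c',\nu,E_1,\dots,E_{n-2}$ such that*
$$\nabla_TT=-F(T)T+\kappa\nu,\qquad\kappa>0, \tag{13}$$
$$\oint F(T)\,d\sigma>0,\qquad\oint D_T(E_j,E_j)\,d\sigma<0\quad\text{for all }j. \tag{14}$$

*Proof.* Parametrize $c_0$ by $\tau\in\mathbb R/\mathbb Z$, and choose a smooth periodic family of isometries $U(\tau):\mathbb R^{n-1}\to c_0'(\tau)^\perp$. Let $A(\tau)$ be the symmetric matrix of $D_{c_0'}(U\cdot,U\cdot)$, and let $\bar A=\int_0^1A\,d\tau$. By (10), $\operatorname{tr}\bar A=-2\oint_{c_0}F<0$.

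Choose a smooth loop $P:\mathbb R/\mathbb Z\to SO(n-1)$, with columns $P_0,\dots,P_{n-2}$, such that
$$\int_0^1P_j^\top\bar AP_j<0\ \text{ for all }j,\qquad m:=\Big(\int_0^1P_0P_0^\top\Big)^{-1}\int_0^1P_0\ \text{ satisfies }\|m\|<1.$$
To see that this is possible, replace the time averages by Haar averages. The two quantities become $\operatorname{tr}\bar A/(n-1)$ and $0$. Since $SO(n-1)$ is connected, a loop that dwells for suitable times at the points of a fine net approximates these averages.

The function $(1-m^\top P_0)P_0$ is a positive multiple of $P_0$ and has mean zero. It therefore equals $\zeta''$ for some periodic $\zeta$. For a large integer $\Lambda$, set
$$c_\Lambda(\tau)=\exp_{c_0(\tau)}\big(\Lambda^{-3/2}U(\tau)\zeta(\Lambda\tau)\big).$$
Then $c_\Lambda\to c_0$ in $C^1$, so $c_\Lambda$ is embedded and $\oint_{c_\Lambda}F>0$. In local coordinates,
$$\nabla_\tau c_\Lambda'=\Lambda^{1/2}U(\tau)\zeta''(\Lambda\tau)+O(1).$$
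The normal part of the acceleration is thus nonzero, with direction $\nu=U(\tau)P_0(\Lambda\tau)+o(1)$. Differentiating $|T|^2=1$ gives the tangential part in (13).

Carry the vectors $U(\tau)P_j(\Lambda\tau)$, $j\ge1$, to $c_\Lambda(\tau)$ by the differential of $\exp$, and orthonormalize them against $T$ and $\nu$. This gives $E_j=U(\tau)P_j(\Lambda\tau)+o(1)$. By periodic averaging,
$$\oint D_T(E_j,E_j)\,d\sigma=\int_0^1P_j(\Lambda\tau)^\top A(\tau)P_j(\Lambda\tau)\,d\tau+o(1)\ \longrightarrow\ \int_0^1P_j^\top\bar AP_j<0.$$
Take $c=c_\Lambda$ for a large $\Lambda$, reparametrized by arclength. ∎

### C. Construction of the safe set

The curve $c$ and its frame are now fixed.

**Proposition 4.** *Let $\Sigma_\Omega$ be hypersurfaces that contain $c$ and have inward unit normal $\nu$ along $c$. Suppose that, uniformly along $c$ as $\Omega\to\infty$,*
$$\kappa\,\mathrm{II}(E_i,E_j)=(j\Omega f)^2\delta_{ij}+O(1), \tag{15}$$
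*where $f>0$ is a fixed smooth function on $c$. Then $(c,T)$ is a spin-up orbit on $\Sigma_\Omega$ for all large $\Omega$.*

*Proof.* By (13), $\mathrm{II}(T,T)=\kappa$. So $(c,T)$ solves (11) and satisfies (a) and (b).

For (c), take coordinates $(\sigma,y)$ on $\Sigma_\Omega$ with $c=\{y=0\}$ and $\partial_{y_j}=E_j$ along $c$. Nearby orbits, written as graphs $y(\sigma)$, satisfy $\nabla_\sigma q'=\lambda_1q'+\lambda_2\nu$. The scalars equal $\lambda_1=-F(T)$ and $\lambda_2=\kappa$ on $c$. Linearize in the direction $Y=\sum_jy_jE_j$ and pair with $E_i$. The variations of $\lambda_1,\lambda_2$ drop out, leaving
$$\big\langle\nabla_\sigma^2Y+F(T)\nabla_\sigma Y+\mathrm{Rm}(Y,T)T-\kappa\nabla_Y\nu,\ E_i\big\rangle=0.$$
Moreover, $-\langle\nabla_Y\nu,E_i\rangle=\mathrm{II}(Y,E_i)+D_Y(\nu,E_i)$. By (15),
$$y''+By'+\big(\Omega^2f^2\operatorname{diag}(j^2)+O(1)\big)y=0, \tag{16}$$
where $B_{ij}=2\langle\nabla_TE_j,E_i\rangle+F(T)\delta_{ij}$ does not depend on $\Omega$. Differentiating $|E_j|^2=1$ gives $B_{jj}=F(T)-D_T(E_j,E_j)$. Hence $\oint B_{jj}\,d\sigma>0$ by (14).

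Make the periodic change of variables $z_{\pm j}=y_j\pm\mathrm i\,y_j'/(j\Omega f)$. For $l=\pm1,\dots,\pm(n-2)$, equation (16) becomes
$$z_l'=-\mathrm i\,l\Omega fz_l+\sum_rG_{lr}z_r+O(\Omega^{-1}\|z\|).$$
Here $G$ is smooth and independent of $\Omega$, with $G_{ll}=-\tfrac12(B_{|l||l|}+f'/f)$.

Put $\tilde z_l=z_l\exp(\mathrm i\,l\Omega\int_0^\sigma f)$. By Gronwall's inequality, $\tilde z$ and $\tilde z'$ are $O(\|z(0)\|)$ over one period, uniformly in $\Omega$. Each off-diagonal term carries the factor $\exp(\mathrm i(l-r)\Omega\int_0^\sigma f)$. One integration by parts shows that it contributes $O(\Omega^{-1}\|z(0)\|)$.

The monodromy matrix in the variables $z$ is therefore within $O(\Omega^{-1})$ of a diagonal matrix whose entries have moduli $\exp(-\tfrac12\oint B_{jj}\,d\sigma)<1$. This proves (c). ∎

**Theorem 2.** *Let $n\ge3$, or let $n=2$ with $Q$ simply connected. If $k$ is not neutral, some barrier spins up. Consequently, the filter with shape (8) is complete for all barriers and nominal inputs if and only if $k$ is conformal to a Killing tensor of $g$.*

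*Proof.* Let $n\ge3$. In the tubular coordinates $q=\exp_{c(\sigma)}(y_0\nu+\sum_{j\ge1}y_jE_j)$, put
$$h=y_0-\frac{\Omega^2}{2}\Big(y_0^2+\sum_{j\ge1}j^2y_j^2\Big).$$
For large $\Omega$, the set $\{h\ge0\}$ is a thin solid torus with regular boundary inside the coordinate domain. Extend $h$ from a neighborhood of this set to $Q$ with negative values. Along $c$ we have $\operatorname{grad}h=\nu$ and $\mathrm{II}(E_i,E_j)=j^2\Omega^2\delta_{ij}$. So (15) holds with $f=\sqrt\kappa$, and Propositions 3 and 4 apply.

Let $n=2$. Small circles in a chart, and all $C^2$-nearby curves, bound discs for which (a) holds. Condition (c) is empty. By Proposition 3, it suffices to find one such curve with $\oint F\ne0$ and to orient it suitably.

If there is none, all small circles are extremals of $\int F$, so they satisfy
$$F_{vv}\ddot q+F_{vq}\dot q-F_q=0.$$
Two circles of different radii through the same $(q,v)$ have accelerations that differ by a vector transverse to $v$. The matrix $F_{vv}$ annihilates this vector, and it annihilates $v$ by homogeneity. So $F$ is linear in $v$. The displayed equation then says that the one-form $F$ is closed. Since $Q$ is simply connected, $F$ is exact, a contradiction.

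The last assertion follows with Theorem 1. ∎

### D. Construction over a set of cells

**Proposition 5.** *Let $Q=SO(3)$ and let $k$ not be neutral. There is $\theta_0>0$ such that, for every $\theta\in(0,\theta_0)$ and every $\delta>0$, some finite set of centers on a closed curve makes (2) a barrier whose zero set carries a spin-up orbit.*

*Proof.* The proof is given in the Appendix. ∎

**Theorem 3.** *Consider the attitude dynamics (1) with torque weight $W$.*

1. *If $I,J^{-1},W$ are linearly dependent, the filter with shape (8) is complete for every cell barrier with a regular zero level and every nominal input.*
2. *Otherwise, for every sufficiently small cell radius and every margin $\delta>0$, some cell barrier with a regular zero level spins up.*

*Proof.* By Proposition 2, the two cases are the neutral and the non-neutral case. Part 1 follows from Theorem 1, and part 2 from Propositions 3 and 5. ∎

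**Remark 2.** For three distinct principal moments, the weight $W=J^{-r}$ is neutral only for $r=0$ and $r=1$, since any other power is strictly convex or strictly concave. These are the norm of [11] and Gauss's norm. The angular acceleration norm, $r=2$, is not neutral.

**Remark 3.** For $n=2$, the speed factor $\exp\oint F$ per lap expresses the non-periodicity of the virtual mass in [9]. In [9], [10] the constraint is given and holds as an equality. Here it is one-sided, the criterion covers all safe sets, and the escape holds on an open set for every nominal input, including arbitrarily strong linear damping.

**Remark 4.** The cells in part 2 are closely spaced. Their centers do not obey the separation imposed by the planning layer of [11], and we do not know whether part 2 holds under that restriction. The escaping initial states are fast, with a threshold that depends on the gains and on $c_0$. Barriers that also limit the kinetic energy [15] lie outside the class (4) and have compact sets of safe states.

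## V. Examples

**A pointing cone.** For a non-neutral $W$ and zero nominal input, an escaping solution can be written down. Choose a Euclidean unit vector $e$ with $F(e)>0$. Rotate about it from $R(0)=I$ with
$$\omega(t)=\frac{e}{F(e)\,(t^*-t)}.$$
By (1), this needs a torque that is a positive multiple of $u_e=F(e)Je+e\times Je\ne0$. Let $m$ be the Euclidean unit vector along $JWu_e$. By (7), $m^\top e=0$. For any $\theta\in(0,\pi)$, define
$$h(R)=e^\top Rd-\cos\theta,\qquad d=\cos\theta\,e+\sin\theta\,(e\times m).$$
This barrier keeps the body axis $d$ within the angle $\theta$ of $e$.

Along the motion $h\equiv0$, and $dh$ is represented in the body frame by $d\times e=\sin\theta\,m$. With (5) or (8), the constraint reads $\ddot h\ge0$ and holds with equality. The torque is a positive multiple of $W^{-1}J^{-1}m$, so it satisfies the optimality conditions of (4). Since $t^*$ is arbitrary, the initial speed can be arbitrarily small. No stability is claimed for this solution.

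For $J=\operatorname{diag}(2,3,4)$ and $W=J^{-2}$, one may take $\omega(t)=-36(1,1,1)/(t^*-t)$, with $m$ along $(17,-25,8)$.

**A two-link arm.** The mass matrix of a planar two-link arm is
$$M=\begin{pmatrix}m_1+2m_3\cos q_2&m_2+m_3\cos q_2\\ m_2+m_3\cos q_2&m_2\end{pmatrix},\qquad m_3\ne0.$$
The Euclidean torque norm gives $|v|^2=p_1^2+p_2^2$, where $p=Mv$. In free motion, $\dot p_1=0$ and $\dot p_2=-m_3\sin q_2\,v_1(v_1+v_2)$. Hence
$$F=-m_3\sin q_2\,\frac{p_2\,v_1(v_1+v_2)}{p_1^2+p_2^2}.$$
Where $\sin q_2\neq0$, this vanishes on two distinct lines without vanishing identically, so it is not linear in $v$. By Theorem 2, every open disc in joint space contains a safe set whose barrier spins up.

## VI. Conclusion

We have classified the torque weights for which a second-order attitude filter can be complete on all regular cell barriers, assuming unconstrained torque and nominal inputs of at most linear growth. They are the positive definite quadratic first integrals of Euler's equation. For these weights, truncating after the first differentiation gives safe solutions for all time. For all others, a ring of closely spaced cells produces finite-time spin-up that no tuning of the filter removes. The case of separated cell centers remains open.

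## Appendix

*Proof of Proposition 5.* Take $c$ and its frame $T,\nu,E_1$ from Lemma 2, and let $L$ be the length of $c$.

*Step 1: a tube of cells.* Let $m(\sigma)$ be the vector at $c(\sigma)$ that is of unit length and normal to $T,E_1$ in the bi-invariant metric, on the side of $\nu$. Express it in the body frame and put
$$o(\sigma)=c(\sigma)\exp(\theta[m(\sigma)]_\times),\qquad r(R)=\min_\sigma\mathrm d(R,o(\sigma)).$$
As $\theta\to0$, the curve $o$ tends smoothly to $c$. For small $\theta$ it therefore has a tubular neighborhood of fixed radius, in which $r^2$ is smooth jointly in $R$ and $\theta$.

The bi-invariant geodesics from $c(\sigma)$ to $o(\sigma)$ have constant length and leave $c$ orthogonally in that metric. By the first variation formula, they also meet $o$ orthogonally. Thus $\Sigma=\{r=\theta\}$ contains $c$, is tangent to $T$ and $E_1$ there, and has inward normal $\nu$. Along $c$,
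$$\mathrm{II}(E_1,E_1)=\frac{\nabla^2(r^2/2)(E_1,E_1)}{\theta\,|\operatorname{grad}r|}.$$
Here $|\operatorname{grad}r|$ does not depend on $\theta$. The numerator is smooth in $\theta$. At $\theta=0$ it is the squared bi-invariant distance from $E_1$ to the line $\mathbb RT$, which is positive. So (15) holds with $\Omega=\theta^{-1/2}$, and $\Sigma$ carries a spin-up orbit for all small $\theta$. Fix such a $\theta$.

*Step 2: the averaged barrier.* Define
$$x(R,\sigma)=1-\frac{\|R-o(\sigma)\|_F^2}{8\sin^2(\theta/2)},\qquad X(R)=\max_\sigma x(R,\sigma),\qquad H(R)=\frac1L\int_0^Ls(x(R,\sigma))\,d\sigma.$$
The function $X=1-\sin^2(r/2)/\sin^2(\theta/2)$ is a smooth defining function for $\Sigma$, and $H>0$ exactly where $X>0$.

For $R$ in a thin collar $0\le X\le X_0$, the maximum of $x(R,\cdot)$ is unique and nondegenerate. The Morse lemma with parameters gives a coordinate $y$, covering the set where $x>0$, such that $x=X-y^2$ and $d\sigma/L=j(R,y)\,dy$ with $j$ smooth and positive.

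Write $s(x)=x^{-1}e^{-1/x}s_0(x)$, where $s_0$ is smooth and positive on $[0,1)$. For $X>0$, substitute $y=X\tau/\sqrt{1+X\tau^2}$. Then
$$\frac1x=\frac1X+\tau^2,\qquad dy=X(1+X\tau^2)^{-3/2}d\tau.$$
This gives $H=e^{-1/X}A(R)$, where
$$A(R)=\int_{\mathbb R}\frac{e^{-\tau^2}}{\sqrt{1+X\tau^2}}\;s_0\Big(\frac X{1+X\tau^2}\Big)\,j\Big(R,\frac{X\tau}{\sqrt{1+X\tau^2}}\Big)\,d\tau.$$
Every $R$-derivative of the integrand is bounded by $e^{-\tau^2}$ times a polynomial in $|\tau|$. Hence $A$ is smooth and positive up to $X=0$. After shrinking the collar, the function
$$\Psi:=-\frac1{\ln H}=\frac X{1-X\ln A}$$
is smooth up to $\Sigma$, vanishes on $\Sigma$, and can be used as the transverse coordinate.

*Step 3: finitely many cells.* Take $R_i=o(iL/N)$ for $i=1,\dots,N$. Then (2) reads $h=NH_N-\delta$, where $H_N$ is the $N$-point Riemann sum for $H$. The integrand is smooth and periodic in $\sigma$. By its Fourier expansion, $H_N-H$ and each of its $R$-derivatives are $O(N^{-p})$ for every $p$.

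For large $N$, it follows that $h<0$ where $H\le\delta/(2N)$, and $h>0$ where $H\ge2\delta/N$. The shell between these two levels lies in the collar and shrinks to $\Sigma$.

On $[\delta/(4N),4\delta/N]$, each derivative of $-1/\ln(\cdot)$ is bounded by a power of $N$. Therefore $\Psi_N=-1/\ln H_N$ satisfies $\Psi_N-\Psi\to0$ on the shell, with all derivatives.

The zero set of $h$ is a level set of $\Psi_N$ in the shell. By the implicit function theorem, it is regular and is a graph over $\Sigma$ that tends to $\Sigma$ in $C^\infty$, with the same inward side. The spin-up orbit of Step 1 thus persists for all large $N$. ∎
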